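\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}

\title{Sharp Acceptance Rates of Function-Space MCMC\\ for Bayesian Wide Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On the reparametrised posterior of a Bayesian neural network, the preconditioned Crank--Nicolson algorithm is known to accept with probability tending to $1$ when the width $d$ grows and the data are fixed. We determine how fast this happens, and how wide the network must be for $n$ observations. For fixed data, and with no smoothness assumption on the activation, we identify the leading $d^{-1/2}$ term of the rejection rate. For Lipschitz activations and arbitrary bounded data, the acceptance rate tends to $1$ whenever $d\gg n^3$, and the exponent $3$ cannot be lowered. When the pre-activation covariances have bounded operator norm and the labels are non-degenerate, we obtain the exact asymptotics for all $d\gg n$, at any fixed depth and uniformly in the stepsize $\beta$. The acceptance rate is then $2\Phi(-s/2)+o(1)$, for an explicit $s$ of order $\beta n/\sqrt d$. In particular, at a fixed stepsize it tends to $1$ if $d\gg n^2$ and to $0$ if $n\ll d\ll n^2$.
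\end{abstract}

\section{Introduction}

Bayesian Neural Networks (BNNs) describe predictive uncertainty through a posterior distribution on a very large number of weights, and sampling from that distribution is the main obstacle to their use. Width can help. \citet{hron} showed that, once the readout weights are whitened, the posterior approaches the standard Gaussian in KL-divergence as the hidden layers grow. This suggests the preconditioned Crank--Nicolson (pCN) algorithm \citep{cotter}, whose proposal preserves that Gaussian. \citet[Theorem 2.1]{pfp} proved that its acceptance probability converges to $1$, for any fixed stepsize, as the smallest width $d$ diverges. Their theorem gives no rate and keeps the dataset fixed. It therefore does not say whether a given network is wide enough for a given sample size $n$.

Other work on these samplers and posteriors concerns spectral gaps and functional inequalities. \citet{hsv}, \citet{alpw} and \citet{kim} bound the spectral gap of pCN under regularity or convexity conditions on the potential. Closest in spirit, \citet{tiwary} study classification networks with bounded smooth activations, in the original coordinates. They show that the logarithmic Sobolev constant approaches that of the prior if $d\gg n^2$ for one hidden layer, and, on a restricted domain, if $d\gg n^3$ for deeper networks. These are sufficient conditions for a different property. To our knowledge, neither the asymptotics of the pCN acceptance rate for BNNs nor a necessary condition on the width has been established.

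\subsection{Our contributions}

We describe the stationary acceptance rate $\bar a(\beta)$ through one number $s(\beta)$, which is computed from the infinite-width network by a forward and a backward recursion. Under the assumptions of \citet{pfp}, we prove that $1-\bar a(\beta)=s(\beta)/\sqrt{2\pi}+o(d^{-1/2})$. We then let the dataset grow. For arbitrary bounded data we prove the finite-width bound $1-\bar a(\beta)\le C\beta\sqrt{n^3/d}$, and we give an example in which $\bar a(\beta)\to0$ whenever $n\le d\ll n^3/\log^2n$.

Our main result, Theorem \ref{thm:main}, concerns data for which the pre-activation covariances have bounded operator norm. It states that
\[
1-\bar a(\beta)\sim 2\Phi\big(s(\beta)/2\big)-1,\qquad s(\beta)\asymp \beta n/\sqrt d,
\]
uniformly in $\beta$, as soon as $d\gg n$. Here $\Phi$ is the standard normal distribution function. The result includes the range $n\ll d\ll n^2$, in which the reparametrised posterior is no longer close to the prior. Expressions of the form $2\Phi(-s/2)$ are familiar from the optimal scaling of random walk Metropolis \citep{rgg,yrr}. In the present setting the target is not a product, its density need not be continuously differentiable, and the stepsize need not be small.

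\subsection{Organization of the paper}

Section \ref{sec:method} introduces the model and treats a fixed dataset. Section \ref{sec:growing} treats growing datasets, Section \ref{sec:examples} gives examples, and Section \ref{sec:discussion} discusses what remains open. Complete proofs are in Appendix \ref{app:proofs}, and the classical results they use are stated in Appendix \ref{app:tools}.

\section{Method}\label{sec:method}

\subsection{Notations and preliminaries}

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\ip\cdot\cdot$ for its inner product, $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\circ$ for the entrywise product. The vector of ones is $\one$, and $\zeta$ is a standard normal variable.

The data are inputs $\mathbf x\in\R^{n\times m}$ and labels $y\in\R^n$. The network has $L$ hidden layers of widths $d_1,\dots,d_L$, and $d=\min_l d_l$. Its pre-activations $Z_l$ and scaled features $\Psi_l$ are
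\[
\Psi_0=\Big[\frac{\sigma_W^{(1)}}{\sqrt m}\mathbf x,\ b_0\one\Big],\qquad
Z_l=\Psi_{l-1}W_l,\qquad
\Psi_l=\Big[\frac{\psi_l(Z_l)}{\sqrt{d_l}},\ b_l\one\Big],\qquad l=1,\dots,L,
\]
and we put $\hat K_l=\Psi_l\Psi_l^T$. The output is $\Psi_LW_{L+1}\in\R^n$. The model of \citet{pfp} is the case $\psi_l=\sigma_W^{(l+1)}\psi$, $b_l=\sigma_b^{(l+1)}$. All weights are a priori independent standard Gaussians, and the likelihood is Gaussian with variance $\sigma^2>0$.

Let $\gamma$ be the prior of the hidden weights $W=(W_1,\dots,W_L)$. Given $W$, the posterior of $W_{L+1}$ is Gaussian, and the reparametrisation of \citet{hron} centres and whitens it. The reparametrised posterior is thus $\pi\otimes\N(0,I)$, where
\begin{equation}\label{eq:target}
\begin{gathered}
\pi=f\gamma,\qquad f\propto e^{\ell},\qquad \ell(W)=F(\hat K_L),\\
F(K)=-\tfrac12\log\det(K+\sigma^2I)-\tfrac12y^T(K+\sigma^2I)^{-1}y .
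\end{gathered}
\end{equation}
For $\beta\in(0,1]$, put $\rho=\sqrt{1-\beta^2}$. The pCN algorithm proposes $W^*=\rho W+\beta\xi$ with $\xi\sim\gamma$, does the same for the whitened readout, and accepts with probability $\min\{1,e^{\ell(W^*)-\ell(W)}\}$. We study
\[
\bar a(\beta)=\E\min\{1,e^{\ell(W^*)-\ell(W)}\},\qquad W\sim\pi .
\]
The readout does not appear in this expression. Hence our results on $\bar a$ apply both to the full sampler and to the marginal sampler of \citet[Theorem 3.1]{pfp}.

\subsection{The variance of the log-acceptance ratio}\label{sec:s}

The forward recursion follows the current and the proposed network together. Set $K_0=Q_0=\Psi_0\Psi_0^T$. For $l=1,\dots,L$, let
\begin{gather*}
(g_l,g_l^*)\sim\N(0,\Sigma_l),\qquad
\Sigma_l=\begin{pmatrix}K_{l-1}&\rho Q_{l-1}\\ \rho Q_{l-1}&K_{l-1}\end{pmatrix},\\
K_l=b_l^2\one\one^T+\E\,\psi_l(g_l)\psi_l(g_l)^T,\qquad
Q_l=b_l^2\one\one^T+\E\,\psi_l(g_l)\psi_l(g_l^*)^T .
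\end{gather*}
The $K_l$ are the usual neural network Gaussian process kernels. They do not depend on $\beta$.

The backward recursion records how $\ell$ responds to one neuron of each layer. Set $A=(K_L+\sigma^2I)^{-1}$, $\alpha=Ay$ and $G_L=\alpha\alpha^T-A$. For $l=L,\dots,1$, let
\begin{equation}\label{eq:G}
h_l(z)=\tfrac12\psi_l(z)^TG_l\psi_l(z),\qquad
G_{l-1}=\E\big[h_l(g_l)\big(K_{l-1}^+g_lg_l^TK_{l-1}^+-K_{l-1}^+\big)\big],
\end{equation}
where $K^+$ is the pseudoinverse. For smooth $\psi_l$ with bounded derivatives and invertible $K_{l-1}$, this is $G_{l-1}=\E\nabla^2h_l(g_l)$. Finally, define
\begin{equation}\label{eq:s}
s(\beta)^2=\sum_{l=1}^L\frac1{d_l}\,\E\big(h_l(g_l)-h_l(g_l^*)\big)^2 .
\end{equation}

\subsection{Acceptance rate for a fixed dataset}

\begin{theorem}\label{thm:fixed}
Fix the data, the depth, the hyperparameters and $\beta\in(0,1]$. Let each $\psi_l$ be measurable, with $|\psi_l(x)|\le\exp(C|x|^{2-\epsilon}+c)$ for some $C,c>0$ and $\epsilon\in(0,2)$. Then, as $d\to\infty$, with no condition on the ratios of the widths,
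\[
1-\bar a(\beta)=\frac{s(\beta)}{\sqrt{2\pi}}+o(d^{-1/2}).
\]
Moreover, for all widths,
\begin{equation}\label{eq:slower}
s(\beta)^2\ge\beta^2\sum_{l=1}^L\frac{\Var h_l(g_l)}{d_l}.
\end{equation}
\end{theorem}

With comparable widths, the rejection rate is therefore of exact order $d^{-1/2}$ unless every $h_l(g_l)$ is constant. Fluctuations of this order for $\hat K_l$ are well known, see for instance \citet{fhmnp}, and the proof in Appendix \ref{app:fixed} applies the delta method to them.

\section{Growing datasets}\label{sec:growing}

From now on $L$, $\sigma$, the activations and a constant $\Lambda\ge1$ are fixed. The data, the input dimension, the bias scales and the widths may vary. Constants $c,C>0$ depend only on the fixed quantities. We assume:
\begin{itemize}
\item[(A1)] Each $\psi_l$ is Lipschitz, and continuously differentiable outside a finite set. Moreover $d_l\le\Lambda d$, $0\le b_l\le\Lambda$, $\max_i(K_0)_{ii}\le\Lambda$ and $|y|^2\le\Lambda n$.
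\end{itemize}
This covers ReLU, GELU and tanh networks with biases, on any bounded data. The labels are not assumed to be generated by the model.

\subsection{Arbitrary data}

\begin{theorem}\label{thm:cubic}
\textup{(i)} Assume \textup{(A1)} and $d\ge n$, and let $\kappa=1+\max_{0\le l<L}\|K_l\|$. Then $\kappa\le Cn$ and, for every $\beta\in(0,1]$,
\[
1-\bar a(\beta)\le C\beta n\sqrt{\kappa/d}.
\]
The same bound holds for the Langevin version pCNL, which proposes $\rho W+(1-\rho)\nabla\ell(W)+\beta\xi$. In particular, both acceptance rates tend to $1$ if $d/n^3\to\infty$.

\textup{(ii)} Let $L=1$, $\sigma=1$ and $\psi_1(z)=\max\{z-1,0\}$. There is a sequence of datasets satisfying \textup{(A1)} for which $\bar a(\beta)\to0$, for every fixed $\beta\in(0,1]$, whenever $n\to\infty$ and $n\le d=o(n^3/\log^2n)$.
\end{theorem}

The proof is in Appendix \ref{app:cubic}.

\subsection{Bounded pre-activation covariances}

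The example in Theorem \ref{thm:cubic}(ii) has identical inputs. When the inputs are spread over many directions, a smaller width suffices and the acceptance rate can be computed exactly. We assume:
\begin{itemize}
\item[(A2)] For $0\le l<L$, $\|K_l\|\le\Lambda$ and $\min_i(K_l)_{ii}\ge1/\Lambda$.
\item[(A3)] $\Var\big(\alpha^T\psi_L(g_L)\big)\ge n/\Lambda$.
\end{itemize}
Assumption (A2) does not restrict $K_L$, and it allows singular kernels. Assumption (A3) excludes degenerate labels such as $y=0$. Section \ref{sec:examples} gives simple conditions that imply both.

\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A3)}, and let $n\to\infty$ and $d/n\to\infty$. Then
\[
\sup_{0<\beta\le1}\left|\frac{1-\bar a(\beta)}{2\Phi(s(\beta)/2)-1}-1\right|\to0 .
\]
Moreover, $c\beta n/\sqrt d\le s(\beta)\le C\beta n/\sqrt d$ for all $\beta\in(0,1]$ and all large $n$.
\end{theorem}

We outline the argument here and give it in full in Appendices \ref{app:gradient} and \ref{app:main}. Let $S=n/\sqrt d$. We first show that, under the prior, the inner product of $\nabla\ell$ at two correlated points is deterministic up to $o(S^2)$. When $S$ is bounded, this gives a central limit theorem for $(\ell(W),\ell(W^*))$, from which the formula follows.

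When $S\to\infty$, typical prior samples are not typical posterior samples. The two can nevertheless be coupled at distance $O(\sqrt n)=o(\sqrt d)$, and we show that such a displacement changes $\nabla\ell$ by $o(S)$. We then condition on the rescaled midpoint $M$ of $W$ and $W^*$. For small $\beta$, the logarithmic Sobolev inequality shows that the rescaled difference $W-W^*$ is close in total variation to $\N(\frac\beta2\nabla\ell(M),I)$. The rejection rate is the average total variation distance between this conditional law and its reflection, which gives the formula.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{thm:main}, the following hold.
\begin{itemize}
\item[(i)] $1-\bar a(\beta)\asymp\min\{1,\beta n/\sqrt d\}$, uniformly in $\beta$.
\item[(ii)] For fixed $\beta$, $\bar a(\beta)\to1$ if and only if $d/n^2\to\infty$, and $\bar a(\beta)\to0$ if and only if $d/n^2\to0$.
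\item[(iii)] If $d/n^2\to0$, there are stepsizes $\beta_n\asymp\sqrt d/n$ such that $\bar a(\lambda\beta_n)\to2\Phi(-\lambda/2)$ for every $\lambda>0$. Furthermore, $\sup_\beta\beta^2\bar a(\beta)\to0$.
\end{itemize}
\end{corollary}

On the scale in (iii), the usual efficiency criterion $\beta^2\bar a(\beta)$ is asymptotically proportional to $\lambda^2\Phi(-\lambda/2)$. This function is maximised at the acceptance rate $0.234$ of \citet{rgg}.

The last claim of (iii) shows that tuning cannot remove the quadratic threshold. A whitened readout weight and its proposal are independent of the decision to accept. In the full sampler, the stationary lag-one autocorrelation of that weight is therefore $1-(1-\rho)\bar a(\beta)$; see \citet[Appendix A.9]{wjll} for this computation in a general setting. For $n\ll d\ll n^2$, the autocorrelation tends to $1$ uniformly in $\beta$.

\section{Examples}\label{sec:examples}

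The following conditions are of the kind used in the spectral analysis of random networks \citep{fan,wangzhu}.

\begin{proposition}\label{prop:ex}
Assume \textup{(A1)} and $b_0=\dots=b_{L-1}=0$. Suppose that $\psi_L$ is not affine and that, for $l<L$, $\psi_l$ is non-constant with $\E\psi_l(g_l)=0$. Suppose also that
\[
(K_0)_{ii}=1,\qquad\|K_0\|\le\Lambda,\qquad\max_{i\ne k}|(K_0)_{ik}|\to0,\qquad\min_{t\in\R}|y-t\one|^2\ge n/\Lambda .
\]
Then \textup{(A2)} and \textup{(A3)} hold for large $n$, with a larger constant $\Lambda$.
\end{proposition}

The centring condition holds for odd activations, and it is void when $L=1$. The conditions on $K_0$ hold with probability tending to one, for a suitable $\Lambda$, if the scaled inputs are independent and uniform on the unit sphere of $\R^m$ with $n/m$ bounded. Any bounded labels with empirical variance bounded below are then allowed.

For orthonormal inputs, \eqref{eq:s} takes a scalar form. Let $K_0=I$, $y\in\{-1,1\}^n$, all $b_l=0$ and all $\psi_l=\psi$, where $\E\psi(\zeta)=0$ and $\E\psi(\zeta)^2=1$. Put $\chi=(\E\psi'(\zeta))^2$ and $c_0=1$, and let $c_l=\E\psi(\zeta)\psi(\zeta')$ for standard normals $\zeta,\zeta'$ with correlation $\rho c_{l-1}$. Then
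\begin{equation}\label{eq:closed}
s(\beta)^2=\frac{n^2}{(1+\sigma^2)^4}\sum_{l=1}^L\frac{\chi^{2(L-l)}(1-c_l^2)}{d_l}+O(n/d).
\end{equation}
For widths proportional to $n^2$, Theorem \ref{thm:main} thus gives an explicit limit of $\bar a(\beta)$ in $(0,1)$. Proposition \ref{prop:ex} and \eqref{eq:closed} are proved in Appendix \ref{app:examples}.

\section{Discussion}\label{sec:discussion}

The convergence of the pCN acceptance probability to $1$ depends on the width relative to the sample size. Over all bounded datasets and all activations allowed by (A1), the critical exponent is three. Under (A2) and (A3) it is two, and one formula describes the vanishing rejection rate above the threshold, the transition itself, and the stepsize $\sqrt d/n$ required below it.

\subsection{Future work}

As $n\to\infty$, assumption (A2) excludes hidden biases of order one and non-centred activations below the last hidden layer, because these create an eigenvalue of order $n$. For such networks we have Theorems \ref{thm:fixed} and \ref{thm:cubic}, but no exact formula with growing $n$. The exact acceptance rate also remains open when $d/n$ is bounded, when the depth grows, and for pCNL. Finally, our results concern the stationary chain, and they give no upper bound on the burn-in.

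\appendix

\section{Proofs and derivations}\label{app:proofs}

Labels (G1)--(G5) refer to Appendix \ref{app:tools}. Throughout,
\[
S=n/\sqrt d,\qquad \omega(s)=2\Phi(s/2)-1,\qquad \mu_l=\E\psi_l(g_l).
\]
For a random vector $X$ and $r\in[0,1]$, we write $X_r=rX+\sqrt{1-r^2}\,\xi$, where $\xi$ is an independent standard Gaussian. A star marks quantities computed from $W^*$, and $\mathcal F_l$ is the $\sigma$-field generated by $W_k,W_k^*$ for $k\le l$. When the layer is understood, $z_j$ and $w_j$ are the columns of $Z_l$ and $W_l$.

\subsection{Three properties of the pCN acceptance rate}

The rotation in part (iii) of the next lemma is that of the Maurey--Pisier argument \citep{pisier}.

\begin{lemma}\label{lem:pcn}
Let $\pi=f\gamma$ be a probability measure, with $f\propto e^\ell$ and $\ell$ bounded above.
\begin{itemize}
\item[(i)] If $X\sim\gamma$, then $\bar a(\beta)=\E\min\{f(X),f(X_\rho)\}=1-\frac12\E|f(X)-f(X_\rho)|$.
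\item[(ii)] The rate $\bar a$ is non-increasing in $\beta$. If $f\to0$ in $\gamma$-probability along a sequence of targets, then $\bar a(\beta)\to0$ for each fixed $\beta\in(0,1]$.
\item[(iii)] Let $\ell$ be locally Lipschitz, $\tau_\pm=\sqrt{(1\pm\rho)/2}$, $X\sim\pi$ and $M=X_{\tau_+}$. For every measurable vector field $u$,
\[
\big|1-\bar a(\beta)-\E\,\omega(2\tau_-|u(M)|)\big|\le\tau_-\big(\E|\nabla\ell(X)-u(M)|^2\big)^{1/2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from the definition and $\int f\,d\gamma=1$. It gives
\[
\bar a(\beta)=\int_0^\infty\mathbb P\big(f(X)>t,\ f(X_\rho)>t\big)\,dt .
\]
By (G3), the integrand is non-decreasing in $\rho$ and at most $\gamma(f>t)^{2/(1+\rho)}$. Since $\gamma(f>t)\le\min\{1,1/t\}$ and $\rho<1$, dominated convergence gives (ii).

For (iii), the pair in (i) can be written as $\tau_+M\pm\tau_-V$ with $M,V$ independent standard Gaussians. Reweight their joint law by $f(\tau_+M+\tau_-V)$. Then $X=\tau_+M+\tau_-V$ has law $\pi$, the vector $\xi=\tau_-M-\tau_+V$ is an independent standard Gaussian, and $M=\tau_+X+\tau_-\xi$. The conditional law of $V$ given $M$ is $\nu_M(dv)\propto f(\tau_+M+\tau_-v)\gamma(dv)$. If $\nu_M^-$ is its reflection through the origin, (i) becomes
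\[
1-\bar a(\beta)=\E\TV(\nu_M,\nu_M^-).
\]
The log-density of $\nu_M$ with respect to $\N(\tau_-u(M),I)$ has gradient $\tau_-(\nabla\ell(X)-u(M))$. By (G1),
\[
\TV\big(\nu_M,\N(\tau_-u(M),I)\big)\le\frac{\tau_-}2\Big(\E\big[|\nabla\ell(X)-u(M)|^2\,\big|\,M\big]\Big)^{1/2}.
\]
The same bound holds for the two reflected measures, and $\TV(\N(v,I),\N(-v,I))=\omega(2|v|)$. The triangle inequality and Jensen's inequality conclude the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fixed}}\label{app:fixed}

Let $V$ be a subspace, and let $u$ be measurable with $|u(z)|\le\exp(C|z|^{2-\epsilon}+c)$. Differentiating the Gaussian density on $V$ shows that $K\mapsto\E u(g)$, $g\sim\N(0,K)$, is smooth on the covariance matrices with range $V$. Its gradient there is $\frac12\E[u(g)(K^+gg^TK^+-K^+)]$. This applies to every polynomial in the activations.

Let $W\sim\gamma$ and $W^*=W_\rho$. Let $V_l$ be the range of $K_l$. In the space of symmetric matrices with range contained in $V_l$, choose a closed ball $\mathcal B_l$ around $K_l$ whose elements are positive definite on $V_l$. Let $E_l$ be the event that $\hat K_k\in\mathcal B_k$ for all $k\le l$.

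On $E_{l-1}$, the laws $\N(0,\hat K_{l-1})$ and $\N(0,K_{l-1})$ are equivalent. Since $b_l\one\in V_l$ and $\psi_l(g_l)\in V_l$ almost surely, the range of $\hat K_l$ is almost surely contained in $V_l$ on $E_{l-1}$. On the same event, $\hat K_l$ has conditional variance $O(1/d_l)$, and its conditional mean is a Lipschitz function of $\hat K_{l-1}$ that equals $K_l$ at $K_{l-1}$. Induction and Chebyshev's inequality give
\begin{equation}\label{eq:good}
\E\big[|\hat K_l-K_l|^2;E_{l-1}\big]=O(1/d),\qquad\mathbb P(E_l^c)=O(1/d).
\end{equation}

Put $D_l=d_l^{-1}\sum_j\big(h_l(z_j)-\E[h_l(z_j)|\mathcal F_{l-1}]\big)$. Since $\nabla F(K_L)=G_L/2$, Taylor's formula and \eqref{eq:G} give
\begin{align*}
\ell(W)-F(K_L)&=\tfrac12\ip{G_L}{\hat K_L-K_L}+O_P(1/d),\\
\tfrac12\ip{G_l}{\hat K_l-K_l}&=D_l+\tfrac12\ip{G_{l-1}}{\hat K_{l-1}-K_{l-1}}+O_P(1/d).
\end{align*}
Hence $\ell(W)-\ell(W^*)=\sum_l(D_l-D_l^*)+O_P(1/d)$.

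Let $\hat Q_l=\Psi_l\Psi_l^{*T}$. Given $\mathcal F_{l-1}$, the pairs $(z_j,z_j^*)$ are i.i.d.\ centred Gaussians with covariance
\begin{equation}\label{eq:Sigmahat}
\hat\Sigma_l=\begin{pmatrix}\hat K_{l-1}&\rho\hat Q_{l-1}\\ \rho\hat Q_{l-1}^T&\hat K^*_{l-1}\end{pmatrix}.
\end{equation}
This matrix dominates $1-\rho$ times its block diagonal, and the same is true of $\Sigma_l$. So both have range $V_{l-1}\oplus V_{l-1}$ on $E_{l-1}\cap E^*_{l-1}$, and the smoothness above applies on that space.

If $\hat Q_{l-1}\to Q_{l-1}$ in probability, it follows that all conditional moments of $(\psi_l(z_j),\psi_l(z_j^*))$ converge in probability to those of $(\psi_l(g_l),\psi_l(g_l^*))$. In particular $\hat Q_l\to Q_l$, so this holds for every $l$. By Lyapunov's theorem, the conditional characteristic function of $\sqrt{d_l}(D_l-D_l^*)$ converges in probability to that of $\N(0,\E(h_l(g_l)-h_l(g_l^*))^2)$. Conditioning successively from the last layer to the first shows that these $L$ variables converge jointly to independent normals. Along any subsequence on which the ratios $d/d_l$ converge, we obtain
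\[
\sqrt d\,\big(\ell(W)-\ell(W^*)\big)\Rightarrow\N\big(0,\lim d\,s(\beta)^2\big).
\]

Now let $U=e^{\ell(W)-F(K_L)}$. It is bounded, so $\E(U-1)^2=O(1/d)$ by \eqref{eq:good}. Thus $\sqrt d(U-U^*)$ is uniformly integrable, and it has the same normal limit. By Lemma \ref{lem:pcn}(i),
\[
1-\bar a(\beta)=\frac{\E|U-U^*|}{2\E U}=\frac{s(\beta)}{\sqrt{2\pi}}+o(d^{-1/2}).
\]

For \eqref{eq:slower}, write $g_l^*=\rho g'+\beta g''$. Here $g',g''\sim\N(0,K_{l-1})$, the pair $(g_l,g')$ is Gaussian with cross-covariance $Q_{l-1}$, and $g''$ is independent of it. By (G3), $\Var\E[h_l(g_l^*)|g']\le\rho^2\Var h_l(g_l)$. Hence $\Cov(h_l(g_l),h_l(g_l^*))\le\rho\Var h_l(g_l)$, and it remains to use $2(1-\rho)\ge\beta^2$. \qed

\subsection{Proof of Theorem \ref{thm:cubic}}\label{app:cubic}

Assume (A1), and set $\psi_l'=0$ at the exceptional points. Let $\hat A=(\hat K_L+\sigma^2I)^{-1}$ and $\hat G=\hat Ayy^T\hat A-\hat A$. The function $\ell$ is locally Lipschitz, and almost everywhere its gradient is given by back-propagation:
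\begin{equation}\label{eq:bp}
B_L=\hat G\Psi_L,\qquad R_l=\frac{B_l\circ\psi_l'(Z_l)}{\sqrt{d_l}},\qquad B_{l-1}=R_lW_l^T,\qquad\nabla_{W_l}\ell=\Psi_{l-1}^TR_l .
\end{equation}
The bias column is dropped in entrywise products with $\psi_l'(Z_l)$. The exceptional points do not affect the chain rule, because the gradient of a locally Lipschitz function vanishes almost everywhere on each level set. Since $\|\hat A\|\le\sigma^{-2}$ and $\|\hat A\Psi_L\|\le\sigma^{-1}$, we always have
\begin{equation}\label{eq:BL}
|\hat G|+|B_L|\le Cn .
\end{equation}
For two configurations $W$ and $W^\circ$, let $\Delta$ denote the value of a quantity at $W$ minus its value at $W^\circ$. Then $\Delta\Psi_0=0$ and
\begin{equation}\label{eq:pert}
|\Delta Z_l|\le\|W_l\|\,|\Delta\Psi_{l-1}|+\|\Psi^\circ_{l-1}\|\,|W-W^\circ|,\qquad|\Delta\Psi_l|\le C|\Delta Z_l|/\sqrt d .
\end{equation}

\begin{lemma}\label{lem:bounds}
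Assume \textup{(A1)} and $d\ge n$.
\begin{itemize}
\item[(i)] For $l\le L$ we have $(K_l)_{ii}\le C$ and $\E_\gamma\big((\hat K_l)_{ii}^{1/2}-(K_l)_{ii}^{1/2}\big)^2\le C/d$. For $l<L$ we have $\E_\gamma\|\Psi_l\|^2\le C\kappa$.
\item[(ii)] $\sup f\le e^{Cn}$.
\item[(iii)] If $X\sim\gamma$ or $X\sim\pi$, and $r\in[0,1]$, then $\E|\nabla\ell(X_r)|^4\le C\kappa^2S^4$.
\end{itemize}
\end{lemma}

A bound like (ii) is also used by \citet{tiwary} to pass from prior to posterior tails.

\begin{proof}
(i) Fix $i$, and put $\hat q_l=(\hat K_l)_{ii}^{1/2}$ and $q_l=(K_l)_{ii}^{1/2}$. The function $t_l(q)=(b_l^2+\E\psi_l(q\zeta)^2)^{1/2}$ is $C$-Lipschitz, and $q_l=t_l(q_{l-1})\le C$. Given the earlier layers, $\hat q_l$ is a $C\hat q_{l-1}/\sqrt d$-Lipschitz function of $W_l$ with second moment $t_l(\hat q_{l-1})^2$. Every $q\ge0$ in $L^2$ satisfies $\E(q-\|q\|_2)^2\le2\Var q$. So (G2) gives $\|\hat q_l-t_l(\hat q_{l-1})\|_2\le C\|\hat q_{l-1}\|_2/\sqrt d$, and induction gives the first claim.

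Let $\hat\mu_l$ be the conditional mean of $\psi_l(z_j)$. Then
\[
\|\Psi_l\|\le b_l\sqrt n+|\mu_l|+|\hat\mu_l-\mu_l|+\|\psi_l(Z_l)-\hat\mu_l\one^T\|/\sqrt{d_l}.
\]
Each of the first two terms is at most $\|K_l\|^{1/2}$. The third has second moment at most $Cn/d$, since $q\mapsto\E\psi_l(q\zeta)$ is Lipschitz. By (G2) and (G5), the fourth has conditional second moment at most $C\|\Psi_{l-1}\|^2$. Induction gives the second claim.

(ii) We have $\ell\le-n\log\sigma$. By Jensen's inequality and (i),
\[
\log\E_\gamma e^\ell\ge\E_\gamma\ell\ge-\frac n2\log\Big(\sigma^2+\frac{\E_\gamma\tr\hat K_L}n\Big)-\frac{|y|^2}{2\sigma^2}\ge-Cn .
\]

(iii) Let $\mathcal A$ be the set on which $\|W_l\|\le C\sqrt d$ for $l\ge2$ and $\|\Psi_l\|\le C\sqrt\kappa$ for $l<L$. By (i) and (G5), $\gamma(\mathcal A)\ge1/2$ if $C$ is large. At distance $t$ from $\mathcal A$, \eqref{eq:bp}--\eqref{eq:pert} give $|\nabla\ell|\le C\sqrt\kappa\,S(1+t/\sqrt d)^L$. By (ii), the law of $X_r$ has density at most $e^{Cn}$ with respect to $\gamma$. So (G2) gives $\mathbb P(\operatorname{dist}(X_r,\mathcal A)>t)\le e^{Cn-t^2/2}$. As $d\ge n$, each moment of $\operatorname{dist}(X_r,\mathcal A)/\sqrt d$ is bounded.
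\end{proof}

\paragraph{Proof of Theorem \ref{thm:cubic}(i).}
We have $\|K_l\|\le\tr K_l\le Cn$. Lemma \ref{lem:pcn}(iii) with $u=0$ and Lemma \ref{lem:bounds}(iii) give the bound for pCN, since $\tau_-\le\beta$.

For any Metropolis--Hastings proposal, the stationary rejection rate is the total variation distance between the laws of $(W,W^*)$ and $(W^*,W)$. Given $W$, the pCN and pCNL proposals are at total variation distance at most $(1-\rho)|\nabla\ell(W)|/(\beta\sqrt{2\pi})$. Since $1-\rho\le\beta^2$, the two rejection rates differ by at most $\beta\E_\pi|\nabla\ell|\le C\beta\sqrt\kappa\,S$. \qed

\paragraph{Proof of Theorem \ref{thm:cubic}(ii).}
Take $m=1$, no biases and $y=\one$, and let all scaled inputs equal $1/t$. As $t\to\infty$,
\[
m_p:=\E\psi_1(\zeta/t)^p\sim p!\,(2\pi)^{-1/2}e^{-t^2/2}t^{-2p-1}.
\]
Choose $t$ so that $m_2=1/n$. Then $t^2\sim2\log n$, $m_4\asymp t^{-4}/n$ and $m_8\asymp t^{-12}/n$. With $k=(n/d)\sum_j\psi_1(w_j/t)^2$, \eqref{eq:target} becomes
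\[
\ell=-\frac12\log(1+k)-\frac n{2(1+k)}.
\]
Under $\gamma$, $k$ has mean $1$ and variance $v^2\asymp n/(dt^4)\to0$. The Lyapunov ratio $m_8/(dm_4^2)\asymp n/(dt^4)$ also vanishes, so $(k-1)/v\Rightarrow\N(0,1)$. The derivative of $\ell$ in $k$ is $(1+o(1))n/8$ as $k\to1$ and $n\to\infty$. Hence, after centring and division by $nv/8$, $\ell$ is asymptotically standard normal.

Now $n^2v^2\asymp n^3/(d\log^2n)\to\infty$. So the $\gamma$-probability that $\ell$ lies in an interval of fixed length tends to $0$, uniformly in the position of the interval. For every $T>1$ we get $\gamma(f>1/T)\le\gamma(1/T<f\le T)+1/T=1/T+o(1)$. Thus $f\to0$ in $\gamma$-probability, and Lemma \ref{lem:pcn}(ii) applies. \qed

\subsection{The gradient under the prior and the posterior}\label{app:gradient}

\begin{proposition}\label{prop:grad}
Assume \textup{(A1)}, \textup{(A2)} and $n/d\to0$. There are continuous functions $\Gamma$ on $[0,1]$, depending on the data and the widths, such that
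\begin{equation}\label{eq:Gamma}
|\Gamma|\le CS^2,\qquad s(\beta)^2=2\int_\rho^1\Gamma(r)\,dr,\qquad\Gamma(r_n)-\Gamma(1)=o(S^2)\ \text{ if } r_n\to1 .
\end{equation}
Moreover, both for $X\sim\gamma$ and for $X\sim\pi$, uniformly in $r\in[0,1]$,
\begin{equation}\label{eq:grad}
\E\big|\ip{\nabla\ell(X)}{\nabla\ell(X_r)}-\Gamma(r)\big|+\E\big||\nabla\ell(X_r)|^2-\Gamma(1)\big|=o(S^2).
\end{equation}
\end{proposition}

We use the regularity of $\psi_l'$ in the following form. For each $\epsilon\in(0,1)$ there are a Borel set $\mathcal U_\epsilon\subset\R$ and $\delta_\epsilon>0$ such that
\begin{equation}\label{eq:U}
|\psi_l'(z')-\psi_l'(z)|\le\epsilon\quad\text{if }z\notin\mathcal U_\epsilon\text{ and }|z'-z|\le\delta_\epsilon,
\end{equation}
and every centred normal law with variance in $[1/(2\Lambda),2\Lambda]$ gives $\mathcal U_\epsilon$ mass at most $\epsilon$. It suffices to take a small neighbourhood of the exceptional points and of infinity.

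\begin{lemma}\label{lem:cont}
Consider sequences of covariance matrices $\Sigma,\hat\Sigma$ of equal, arbitrary dimension. Suppose that $\|\Sigma\|\le2\Lambda$, $\Sigma_{ii}\in[1/\Lambda,\Lambda]$ and
\[
\delta(\hat\Sigma,\Sigma):=\|\hat\Sigma-\Sigma\|+\sum_i\big(\hat\Sigma_{ii}^{1/2}-\Sigma_{ii}^{1/2}\big)^2\to0 .
\]
Let $g=\Sigma^{1/2}w$ and $\hat g=\hat\Sigma^{1/2}w$, with $w$ standard Gaussian. Then
\[
\max_i\|\hat g_i-g_i\|_4+\max_i\|\psi_l'(\hat g_i)-\psi_l'(g_i)\|_4+\sup_{|u|=1}\big\|u^T(\psi_l(\hat g)-\psi_l(g))\big\|_4\to0 .
\]
\end{lemma}

\begin{proof}
The first term vanishes because $\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|\le\|\hat\Sigma-\Sigma\|^{1/2}$, and then the second vanishes by \eqref{eq:U}. The variable in the third term has mean at most $C\delta(\hat\Sigma,\Sigma)^{1/2}$ in absolute value. Its gradient in $w$ is $\hat\Sigma^{1/2}(u\circ\psi_l'(\hat g))-\Sigma^{1/2}(u\circ\psi_l'(g))$. By Minkowski's inequality, the length of this gradient has $L^4$ norm at most
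\[
C\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|+C\max_i\|\psi_l'(\hat g_i)-\psi_l'(g_i)\|_4 .
\]
Now apply (G2).
\end{proof}

Since the lemma holds along all sequences, it also applies conditionally when $\delta(\hat\Sigma,\Sigma)\to0$ in probability. We prove Proposition \ref{prop:grad} along an arbitrary sequence of values $r\in[0,1]$, which gives the uniformity. The recursions of Section \ref{sec:s} and the matrix \eqref{eq:Sigmahat} are taken with $r$ in place of $\rho$.

\paragraph{Step 1: the matrices $G_l$.}
Let $p_l(z)=(G_l\psi_l(z))\circ\psi_l'(z)$ be the gradient of $h_l$. For a covariance matrix $K$ with positive diagonal and $g\sim\N(0,K)$, define a symmetric matrix $H=H_l(K)$ by
\begin{equation}\label{eq:H}
H_{ik}=(G_l)_{ik}\,\E\psi_l'(g_i)\psi_l'(g_k)\quad(i\ne k),\qquad
H_{ii}=\frac{\E[p_l(g)_i\,g_i]-\sum_{k\ne i}H_{ik}K_{ik}}{K_{ii}} .
\end{equation}
If $\Psi\Psi^T=K$ and $w$ is standard Gaussian, then
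\begin{equation}\label{eq:stein}
\E\big[p_l(\Psi w)w^T\big]=H_l(K)\Psi .
\end{equation}
Indeed, row $i$ of \eqref{eq:stein}, tested against row $i$ of $\Psi$, is the definition of $H_{ii}$. Tested against a vector orthogonal to that row, it is Gaussian integration by parts in a direction along which $(\Psi w)_i$ is constant.

A further integration by parts gives $\Psi^TH_l(K)\Psi=\E[h_l(\Psi w)(ww^T-I)]$. So $H_l(K_{l-1})$ and the matrix $G_{l-1}$ in \eqref{eq:G} define the same quadratic form on the range of $K_{l-1}$. For $l\ge2$, this range almost surely contains $\psi_{l-1}(g_{l-1})$ and $\psi_{l-1}(g^*_{l-1})$. We may therefore redefine $G_{l-1}=H_l(K_{l-1})$, successively for $l=L,\dots,2$, without changing $s(\beta)$.

Let $\eta_{l,i}$ be the norm of row $i$ of $G_l$ plus $|(G_l\mu_l)_i|$. Suppose that $\delta(\hat\Sigma,\Sigma_l)\to0$, let $\hat K$ be the first diagonal block of $\hat\Sigma$, and couple $(\hat g,\hat g^*)\sim\N(0,\hat\Sigma)$ to $(g_l,g_l^*)$ as in Lemma \ref{lem:cont}. That lemma, (G2) and H\"older's inequality give, uniformly in $i$,
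\begin{equation}\label{eq:p}
\|(G_l\psi_l(\hat g))_i\|_4\le C\eta_{l,i},\qquad\|p_l(\hat g)_i-p_l(g_l)_i\|_2=o(1)\,\eta_{l,i},
\end{equation}
and likewise for the starred vectors. The rows of $K_{l-1}$ have bounded norm, and those of $\hat K-K_{l-1}$ have norm $o(1)$ uniformly. By \eqref{eq:H} and Cauchy--Schwarz, row $i$ of $H_l(K_{l-1})$ has norm at most $C\eta_{l,i}$, and row $i$ of $H_l(\hat K)-H_l(K_{l-1})$ has norm $o(1)\eta_{l,i}$.

Since $\mu_l\mu_l^T\preceq K_l$, we have $|A^{1/2}\mu_L|\le1$, and $|\mu_l|^2\le\Lambda$ for $l<L$. In particular $|G_L|+|G_L\mu_L|\le Cn$. Downward induction now gives
\begin{equation}\label{eq:eta}
\sum_i\eta_{l,i}^2\le Cn^2,\qquad\E|G_l\psi_l(\hat g)|^4\le Cn^4,\qquad|H_l(\hat K)-H_l(K_{l-1})|=o(n).
\end{equation}

\paragraph{Step 2: the function $\Gamma$.}
Let $J_l=\E\psi_l'(g_l)\psi_l'(g_l^*)^T$, and let $\hat J_l$ be the same expectation for $(\hat g,\hat g^*)$. For an $n\times n$ matrix $T$,
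\[
T\circ J_l=\E\big[\operatorname{diag}(\psi_l'(g_l))\,T\operatorname{diag}(\psi_l'(g_l^*))\big].
\]
Testing against unit vectors and using Lemma \ref{lem:cont}, we get
\begin{equation}\label{eq:J}
\|T\circ J_l\|\le C\|T\|,\qquad\|T\circ(\hat J_l-J_l)\|=o(1)\|T\|.
\end{equation}
Define
\[
\Theta_0=Q_0,\qquad\Theta_l=Q_l+r\,\Theta_{l-1}\circ J_l,\qquad
\Gamma(r)=\sum_{l=1}^L\frac1{d_l}\E\big[p_l(g_l)^T\Theta_{l-1}\,p_l(g_l^*)\big].
\]
For $l<L$ we have $\|Q_l\|\le\|K_l\|\le\Lambda$, and hence $\|\Theta_l\|\le C$. So $|\Gamma|\le CS^2$ by \eqref{eq:eta}. By (G4) and induction, $\Theta_l=\frac{d}{dr}(rQ_l)$. A second use of (G4) gives
\[
\Gamma(r)=\frac d{dr}\sum_l\frac1{d_l}\E\, h_l(g_l)h_l(g_l^*).
\]
At $r=1$ we have $g_l^*=g_l$, so $s(\beta)^2=2\int_\rho^1\Gamma$.

Finally, let $r\to1$. The matrices $\Sigma_l(r)$ and $\Sigma_l(1)$ have the same diagonal. For $l<L$, Lemma \ref{lem:cont} and (A2) show that $\delta(\Sigma_l(r),\Sigma_l(1))\to0$ implies $\|Q_l(r)-K_l\|\to0$. By induction, $\delta(\Sigma_l(r),\Sigma_l(1))\to0$ for all $l\le L$. Then \eqref{eq:J} gives $\|\Theta_l(r)-\Theta_l(1)\|\to0$ for $l<L$, and \eqref{eq:p} gives $\Gamma(r)-\Gamma(1)=o(S^2)$. This proves \eqref{eq:Gamma}.

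\paragraph{Step 3: the forward pass under the prior.}
In Steps 3--5, $W\sim\gamma$ and $W^*=W_r$. We claim that, in probability,
\begin{equation}\label{eq:forward}
\begin{gathered}
\delta(\hat\Sigma_l,\Sigma_l)\to0\quad(l\le L),\qquad\|\hat Q_l-Q_l\|\to0\quad(l<L),\\
\|A^{1/2}(\hat K_L-K_L)A^{1/2}\|\to0 .
\end{gathered}
\end{equation}
We have $\hat\Sigma_1=\Sigma_1$. Suppose that $\delta(\hat\Sigma_l,\Sigma_l)\to0$ for some $l<L$. Given $\mathcal F_{l-1}$, the vectors $(\psi_l(z_j),\psi_l(z_j^*))\in\R^{2n}$ are i.i.d. By Lemma \ref{lem:cont}, their second-moment matrix is within $o_P(1)$ in operator norm of that of $(\psi_l(g_l),\psi_l(g_l^*))$. With probability tending to one their mean is thus bounded, and by (G2) they satisfy the hypothesis of (G5) with a bounded constant. So their empirical second-moment matrix deviates from its conditional mean by $O_P(\sqrt{n/d})$.

This proves the convergence of $\hat K_l$, $\hat K_l^*$ and $\hat Q_l$ in operator norm. Lemma \ref{lem:bounds}(i) controls the diagonal term, so $\delta(\hat\Sigma_{l+1},\Sigma_{l+1})\to0$. For $l=L$, apply the same argument to $A^{1/2}\psi_L(z_j)$, using $\|A\|\le\sigma^{-2}$ and $\|A^{1/2}K_LA^{1/2}\|\le1$. This proves \eqref{eq:forward}.

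We also need a deterministic estimate. Write $A(K)=(K+\sigma^2I)^{-1}$ and $G(K)=A(K)yy^TA(K)-A(K)$. If $K\succeq0$ and $K'=\Psi'\Psi'^T$, then
\begin{equation}\label{eq:top}
\|A(K)^{1/2}(K'-K)A(K)^{1/2}\|\le\epsilon\le\tfrac12\quad\Longrightarrow\quad|(G(K')-G(K))\Psi'|\le C\epsilon n .
\end{equation}
Indeed, $A(K')=A(K)^{1/2}(I+E)A(K)^{1/2}$ with $\|E\|\le2\epsilon$. Hence $G(K')-G(K)=A(K)^{1/2}E'A(K)^{1/2}$ with $|E'|\le C\epsilon(|y|^2+\sqrt n)$, while $\|A(K)^{1/2}\Psi'\|^2\le1+\epsilon$.

\paragraph{Step 4: the backward pass under the prior.}
We use the Gaussian conditioning technique \citep{bolt,yang}. For $1\le l<L$, let $\Pi_l$ be the orthogonal projection onto the span of the rows of $\Psi_l$ and $\Psi_l^*$. Its rank is at most $2n$. With $(W',W'^*)$ an independent copy of $(W,W^*)$, put
\[
\tilde W_{l+1}=(I-\Pi_l)W_{l+1}+\Pi_lW'_{l+1},\qquad N_l=R_{l+1}\tilde W_{l+1}^T,
\]
and similarly for the starred network. Put $R_{L+1}=N_L=0$.

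Let $\mathcal G$ be generated by $W_1$, $W_1^*$ and all the $\Pi_lW_{l+1}$, $\Pi_lW_{l+1}^*$. It determines both forward passes. Given the earlier layers and their copies, $(\tilde W_{l+1},\tilde W^*_{l+1})$ is an $r$-correlated standard Gaussian pair, independent of $(\Pi_lW_{l+1},\Pi_lW^*_{l+1})$. By induction, these pairs are independent of one another and of $\mathcal G$.

Let $\mathcal G_l$ be generated by $\mathcal G$ and $\tilde W_k,\tilde W_k^*$ for $k\ge l+2$. It determines $R_{l+1}$ and $R^*_{l+1}$. Given $\mathcal G_l$, the columns $(\nu_j,\nu_j^*)$ of $(N_l,N_l^*)$ are therefore i.i.d.\ centred Gaussians with
\begin{equation}\label{eq:nu}
\E[\nu_j\nu_j^T|\mathcal G_l]=R_{l+1}R_{l+1}^T,\qquad\E[\nu_j\nu_j^{*T}|\mathcal G_l]=rR_{l+1}R_{l+1}^{*T}.
\end{equation}
By \eqref{eq:bp} and \eqref{eq:BL}, $|R_l|=O_P(S)$ for all $l$. We claim that
\begin{equation}\label{eq:backward}
|B_l-G_l\Psi_l-N_l|=o_P(n),\qquad 1\le l\le L .
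\end{equation}
For $l=L$, this follows from \eqref{eq:forward} and \eqref{eq:top}. If it holds for $l$, then
\begin{equation}\label{eq:split}
|R_l-R_l^{\rm s}-R_l^{\rm n}|=o_P(S),
\end{equation}
where $R_l^{\rm s}$ has columns $p_l(z_j)/d_l$ and $R_l^{\rm n}$ has columns $\nu_j\circ\psi_l'(z_j)/\sqrt{d_l}$. Both matrices have Frobenius norm $O_P(S)$.

Let $l\ge2$ and $\Pi=\Pi_{l-1}$. Since $\|W_l\|=O_P(\sqrt d)$, up to an error of Frobenius norm $o_P(n)$ we have
\[
B_{l-1}-N_{l-1}=R_l^{\rm s}W_l^T\Pi+R_l^{\rm n}W_l^T\Pi-N_{l-1}\Pi .
\]
The last two terms are $o_P(n)$, because $nS^2=o(n^2)$ and
\[
\E\big[|R_l^{\rm n}W_l^T\Pi|^2\,\big|\,\mathcal G_l\big]\le\frac Cd|R_{l+1}|^2|\Pi W_l|^2=O_P(nS^2),\qquad
\E\big[|N_{l-1}\Pi|^2\,\big|\,\mathcal G_{l-1}\big]\le2n|R_l|^2 .
\]
The first term is $d_l^{-1}\sum_jp_l(z_j)(\Pi w_j)^T$, an i.i.d.\ average given $\mathcal F_{l-1}$. By Cauchy--Schwarz and \eqref{eq:eta}, its conditional variance in Frobenius norm is $O_P(n^3/d)=o_P(n^2)$. By \eqref{eq:stein}, its conditional mean is $H_l(\hat K_{l-1})\Psi_{l-1}$. By \eqref{eq:eta} and \eqref{eq:forward}, this mean is within $o_P(n)$ of $G_{l-1}\Psi_{l-1}$. This proves \eqref{eq:backward}.

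\paragraph{Step 5: inner products under the prior.}
Put $\Xi_l=R_lR_l^{*T}$, so that $|\ip T{\Xi_l}|\le\|T\|\,|R_l|\,|R_l^*|$ for every matrix $T$. We claim that, for deterministic $T$ with $\|T\|\le C$,
\begin{equation}\label{eq:Xi}
\ip T{\Xi_l}=\frac1{d_l}\E\big[p_l(g_l)^TTp_l(g_l^*)\big]+r\ip{T\circ J_l}{\Xi_{l+1}}+o_P(S^2).
\end{equation}
Insert \eqref{eq:split} for both networks. This produces four products.

The product of $R_l^{\rm s}$ and $R_l^{{\rm s}*}$ contributes $d_l^{-2}\sum_jp_l(z_j)^TTp_l(z_j^*)$. Given $\mathcal F_{l-1}$, its variance is $O_P(S^4/d)$. By \eqref{eq:p} and \eqref{eq:eta}, its conditional mean is the first term of \eqref{eq:Xi} up to $o_P(S^2)$.

Given $\mathcal G_l$, each of the other three products is a sum of independent terms, with total variance $O_P(S^4/d)$ by \eqref{eq:nu}. The two mixed products have conditional mean zero. The last has conditional mean
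\[
r\Big\langle\frac1{d_l}\sum_j\operatorname{diag}(\psi_l'(z_j))\,T\operatorname{diag}(\psi_l'(z_j^*)),\ \Xi_{l+1}\Big\rangle .
\]
The summands have bounded operator norm and are i.i.d.\ given $\mathcal F_{l-1}$. By (G5) and \eqref{eq:J}, their average is within $o_P(1)$ of $T\circ J_l$ in operator norm. This proves \eqref{eq:Xi}.

Take $T=\Theta_{l-1}$, so that $rT\circ J_l=\Theta_l-Q_l$, and sum over $l$. The sum telescopes to $\sum_l\ip{Q_{l-1}}{\Xi_l}=\Gamma(r)+o_P(S^2)$. By \eqref{eq:bp} and \eqref{eq:forward},
\begin{equation}\label{eq:priorip}
\ip{\nabla\ell(W)}{\nabla\ell(W^*)}=\sum_l\ip{\hat Q_{l-1}}{\Xi_l}=\Gamma(r)+o_P(S^2).
\end{equation}

\paragraph{Step 6: stability of the gradient.}
Let $W^\circ\sim\gamma$, and let $W$ have an absolutely continuous law, with any dependence on $W^\circ$. We show that
\begin{equation}\label{eq:lazy}
|W-W^\circ|=o_P(\sqrt d)\quad\Longrightarrow\quad|\nabla\ell(W)-\nabla\ell(W^\circ)|=o_P(S).
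\end{equation}
Estimates of this kind underlie the linearisation of wide networks \citep{lee}.

By \eqref{eq:pert}, $|\Delta Z_l|=o_P(\sqrt d)$ and $|\Delta\Psi_l|=o_P(1)$. Since $\|A(\hat K_L^\circ)^{1/2}\Psi_L^\circ\|\le1$, estimate \eqref{eq:top} applies to $K=\hat K_L^\circ$ and $K'=\hat K_L$ with $\epsilon=o_P(1)$. Together with \eqref{eq:BL}, it gives $|\Delta B_L|=o_P(n)$. It now suffices to prove that
\begin{equation}\label{eq:flip}
|B_l^\circ\circ\Delta\psi_l'(Z_l)|=o_P(n)\qquad\text{for every } l .
\end{equation}
Indeed, by \eqref{eq:bp} and \eqref{eq:flip}, $|\Delta B_l|=o_P(n)$ implies $|\Delta R_l|=o_P(S)$. This in turn gives $|\Delta\nabla_{W_l}\ell|=o_P(S)$ and, for $l\ge2$, $|\Delta B_{l-1}|=o_P(n)$.

By \eqref{eq:backward}, we may replace $B_l^\circ$ in \eqref{eq:flip} by the matrix $\tilde B$ with columns $\tilde b_j=G_l\psi_l(z_j^\circ)/\sqrt{d_l}+\nu_j^\circ$. By \eqref{eq:eta} and \eqref{eq:nu}, $\sum_j|\tilde b_j|^4=O_P(n^4/d)$ and $|\tilde B|=O_P(n)$. Fix $\epsilon\in(0,1)$, and let $\mathcal J=\{j:|\Delta z_j|>\delta_\epsilon\}$. This set has $o_P(d)$ elements. By \eqref{eq:U},
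\[
|\tilde B\circ\Delta\psi_l'(Z_l)|^2\le\epsilon^2|\tilde B|^2+C\sum_{j\in\mathcal J}|\tilde b_j|^2+C\sum_{i,j}\tilde B_{ij}^2\,1\{(Z_l^\circ)_{ij}\in\mathcal U_\epsilon\}.
\]
The second term is $o_P(n^2)$ by Cauchy--Schwarz. The third does not involve $W$, and we bound it separately for the two summands of $\tilde b_j$, on events of probability tending to one.

For the first summand, \eqref{eq:p} and Cauchy--Schwarz bound the conditional expectation given $\mathcal F_{l-1}$ by $C\sqrt\epsilon\sum_i\eta_{l,i}^2\le C\sqrt\epsilon\,n^2$. For the second, the conditional expectation given $\mathcal G_l$ is at most
\[
|R^\circ_{l+1}|^2\max_i\#\{j:(Z_l^\circ)_{ij}\in\mathcal U_\epsilon\}.
\]
By Hoeffding's inequality given $\mathcal F_{l-1}$, this maximum exceeds $2\epsilon d_l$ with conditional probability at most $ne^{-2\epsilon^2d}\to0$. Since $d_l|R^\circ_{l+1}|^2=O_P(n^2)$ and $\epsilon$ is arbitrary, Markov's inequality gives \eqref{eq:flip}.

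\paragraph{Step 7: transfer to the posterior.}
For $X\sim\gamma$, both differences in \eqref{eq:grad} are $o_P(S^2)$, by \eqref{eq:priorip} at $r$ and at $1$. By Lemma \ref{lem:bounds}(ii), $\KL(\pi\|\gamma)\le Cn$. By (G1), we can couple $X\sim\pi$ and $X^\circ\sim\gamma$ so that $\E|X-X^\circ|^2\le Cn=o(d)$. Using the same noise for both gives $|X_r-X_r^\circ|\le|X-X^\circ|$. By \eqref{eq:lazy}, both differences are $o_P(S^2)$ for $X\sim\pi$ as well. In either case Lemma \ref{lem:bounds}(iii) provides uniform integrability after division by $S^2$, and \eqref{eq:grad} follows. \qed

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor}}\label{app:main}

\paragraph{The order of $s$.}
The bound $s\le C\beta S$ follows from \eqref{eq:Gamma}. For the lower bound, by \eqref{eq:slower} it suffices to show that $\Var h_L(g_L)\ge cn^2$. Write
\[
2h_L(g_L)=nu^2-\psi_L(g_L)^TA\psi_L(g_L),\qquad u=\alpha^T\psi_L(g_L)/\sqrt n .
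\]
By (G2), the second term has variance at most $C\tr(AK_LA)\le Cn$. So it is enough to show that $\Var(u^2)\ge c$.

The variable $u$ is a $C$-Lipschitz function of a standard Gaussian vector, and $\E u^2\le y^TAy/n\le C$. Each of its moments is therefore bounded, and $\Var u\ge1/\Lambda$ by (A3). Suppose that $\Var(u^2)\to0$ along a sequence of such variables. A subsequence then converges in law to a variable supported on $\{-t,t\}$, with $t>0$, that charges both points. Take a smooth $\varphi$ with $\varphi(\pm t)=\pm1$ and $\varphi'$ supported in $(-t,t)$. The Poincar\'e inequality $\Var\varphi(u)\le C\E\varphi'(u)^2$ fails in the limit, which is a contradiction.

\medskip
It remains to show that $1-\bar a(\beta)\sim\omega(s(\beta))$ along an arbitrary sequence of stepsizes. Passing to a subsequence, we may assume that one of the following three cases holds.

\paragraph{Case 1: $\beta\to0$ and $\beta S$ is bounded.}
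Apply Lemma \ref{lem:pcn}(iii) with $u=\nabla\ell$. Since $\tau_+\to1$, Proposition \ref{prop:grad} gives
\[
\E|\nabla\ell(X)-\nabla\ell(M)|^2=2\Gamma(1)-2\Gamma(\tau_+)+o(S^2)=o(S^2).
\]
Also $4\tau_-^2\Gamma(1)=2(1-\rho)\Gamma(1)=s^2+o(\beta^2S^2)$. Hence $2\tau_-|\nabla\ell(M)|=s+o(\beta S)$ in $L^1$. As $\omega$ is Lipschitz, $1-\bar a=\omega(s)+o(\beta S)$. Since $s\asymp\beta S$ is bounded, the error is $o(\omega(s))$.

\paragraph{Case 2: $\beta S\to\infty$.}
Here $S\to\infty$ and $\omega(s)\to1$. For any fixed $\lambda>0$, Lemma \ref{lem:pcn}(ii) and Case 1 give, eventually,
\[
1-\bar a(\beta)\ge1-\bar a(\lambda/S)\ge\omega(c\lambda)-o(1).
\]
Letting $\lambda\to\infty$ shows that $1-\bar a(\beta)\to1$.

\paragraph{Case 3: $\beta$ is bounded below and $S\to S_0<\infty$.}
We may assume that $S^{-2}\int_0^1\Gamma\to v$ and $S^{-2}\int_0^\rho\Gamma\to v'$, so that $s^2/S^2\to2(v-v')>0$. Let $X\sim\gamma$ and
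\[
U=\frac{\ell(X)-\E_\gamma\ell}S,\qquad U^*=\frac{\ell(X_\rho)-\E_\gamma\ell}S .
\]
We prove joint asymptotic normality by the method of \citet{chat}. For $a,b\in\R$, regard $P=aU+bU^*$ as a function of the standard Gaussian vector $Y=(X,\xi)$. The product $\ip{\nabla P(Y)}{\nabla P(Y_t)}$ is a combination of four inner products of $\nabla\ell$, taken at pairs of prior samples with correlations $t,t,\rho t,\rho t$. By \eqref{eq:grad}, in $L^1$,
\[
\int_0^1\ip{\nabla P(Y)}{\nabla P(Y_t)}\,dt=\frac1{S^2}\int_0^1\big[(a^2+b^2)\Gamma(t)+2ab\rho\,\Gamma(\rho t)\big]dt+o(1)\to v_{a,b},
\]
where $v_{a,b}=(a^2+b^2)v+2abv'$. By the covariance identity in (G3), the characteristic function $\varphi$ of $P$ satisfies $\varphi'(x)=-xv_{a,b}\varphi(x)+o(1)$, locally uniformly in $x$. Hence $(U,U^*)$ converges in law to a centred Gaussian pair with variances $v$ and covariance $v'$.

Next, $(f(X)-1)/S$ is uniformly integrable. By (G1) and Lemma \ref{lem:bounds}(iii),
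\[
\E_\gamma[f\log f-f+1]=\KL(\pi\|\gamma)\le CS^2 .
\]
This suffices if $S_0>0$. If $S_0=0$, use $(1+x)\log(1+x)-x\ge x^2/(2+|x|)$ for $x\ge-1$, which gives
\[
S^{-1}\E_\gamma\big[|f-1|;\,|f-1|>tS\big]\le C(S+2/t)\qquad(t>0).
\]

Write $f(X)=e^{S(U-z)}$, where the constant $z$ is non-negative by Jensen's inequality. If $z\to\infty$ along a subsequence, then $(f(X)-1)/S$ is below a fixed negative number with probability tending to one. This is impossible for a centred, uniformly integrable sequence. So we may assume that $z$ converges.

If $S_0=0$, then $(f(X)-f(X_\rho))/S$ has the same limit law as $U-U^*$. Lemma \ref{lem:pcn}(i) gives $1-\bar a\sim s/\sqrt{2\pi}\sim\omega(s)$. If $S_0>0$, then $(\log f(X),\log f(X_\rho))$ converges in law to an exchangeable Gaussian pair $(Y_1,Y_2)$ with $\E e^{Y_1}=1$. The difference $Y_1-Y_2\sim\N(0,s_0^2)$, where $s_0=\lim s$, is independent of $Y_1+Y_2$. Therefore
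\[
1-\bar a\to\frac{\E|e^{Y_1}-e^{Y_2}|}{\E(e^{Y_1}+e^{Y_2})}=\frac{\E|\sinh(s_0\zeta/2)|}{\E\cosh(s_0\zeta/2)}=\omega(s_0).
\]
This completes the proof of Theorem \ref{thm:main}. \qed

\paragraph{Proof of Corollary \ref{cor}.}
Parts (i) and (ii) follow from the theorem, since $\omega(s)\asymp\min\{1,s\}$ and $\omega$ increases strictly from $0$ to $1$. For (iii), note that $\Gamma(1)=\lim_{\beta\to0}s(\beta)^2/\beta^2\asymp S^2$, and take $\beta_n=\Gamma(1)^{-1/2}$. Then $\beta_n\to0$, and \eqref{eq:Gamma} gives $s(\lambda\beta_n)\to\lambda$. Finally, by monotonicity and (ii), $\sup_\beta\beta^2\bar a(\beta)\le\epsilon^2+\bar a(\epsilon)\to\epsilon^2$ for every $\epsilon\in(0,1]$. \qed

\subsection{Proofs for Section \ref{sec:examples}}\label{app:examples}

\paragraph{Proof of Proposition \ref{prop:ex}.}
By induction, for $l\le L$ the matrix $K_{l-1}$ has a constant diagonal $q^2>0$ that does not depend on $n$. Let $P=K_{l-1}/q^2$, and let $a_k$ be the normalised Hermite coefficients of $\psi_l(q\,\cdot)$. By (G3),
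\[
\mathcal C_l:=\Cov(\psi_l(g_l))=\sum_{k\ge1}a_k^2P^{\circ k}.
\]
By Schur's product theorem, each $P^{\circ k}$ is positive semidefinite with norm at most $\|P\|$. Thus $\|\mathcal C_l\|\le C\|P\|$ and $|(\mathcal C_l)_{ij}|\le C|P_{ij}|$. For $l<L$ we have $K_l=\mathcal C_l$. Induction proves (A2), and shows that the off-diagonal entries of $K_{L-1}$ vanish uniformly.

Now take $l=L$. A Lipschitz function that is not affine is not a polynomial, so $a_k\ne0$ for some $k\ge3$. The absolute off-diagonal row sums of $P^{\circ k}$ are at most $\|P\|^2\max_{i\ne j}|P_{ij}|\to0$. Hence $\mathcal C_L\succeq\frac12a_k^2I$ for large $n$. Since $\mu_L$ is a multiple of $\one$, so is $y-(\mathcal C_L+\sigma^2I)\alpha$. It follows that $|\alpha|^2\ge cn$, and so $\alpha^T\mathcal C_L\alpha\ge cn$. This is (A3). \qed

\paragraph{Proof of \eqref{eq:closed}.}
Here $K_l=I$, $Q_l=c_lI$ and $\alpha=y/(1+\sigma^2)$. By \eqref{eq:H}, $(G_l)_{ik}=\chi^{L-l}\alpha_i\alpha_k$ for $i\ne k$, and $(G_l)_{ii}=O(1)$. The $n$ coordinate pairs of $(\psi(g_l),\psi(g_l^*))$ are independent and centred, so the terms of $h_l(g_l)-h_l(g_l^*)$ indexed by $i\le k$ are uncorrelated. Each of the $n(n-1)/2$ terms with $i<k$ has variance $2\chi^{2(L-l)}(1-c_l^2)/(1+\sigma^2)^4$. The diagonal terms contribute $O(n)$. \qed

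\section{Classical results used in the proofs}\label{app:tools}

Here $X\sim\gamma$ is a standard Gaussian vector in any finite dimension, and $C$ is universal. Unless another source is given, see \citet{bgl}.

\begin{itemize}
\item[(G1)] Let $\gamma'$ be a translate of $\gamma$, and let $\nu\propto e^u\gamma'$ be a probability measure with $u$ locally Lipschitz. The Pinsker and logarithmic Sobolev inequalities state that
\[
2\TV(\nu,\gamma')^2\le\KL(\nu\|\gamma')\le\tfrac12\E_\nu|\nabla u|^2 .
\]
Moreover, $Y\sim\nu$ and $X\sim\gamma$ can be coupled so that $\E|Y-X|^2\le2\KL(\nu\|\gamma)$ \citep{tal}.

\item[(G2)] For locally Lipschitz $u$, $\Var u(X)\le\E|\nabla u(X)|^2$. For $p\ge2$, $\|u(X)-\E u(X)\|_p\le C\sqrt p\,\||\nabla u(X)|\|_p$ \citep{pisier}. If $\gamma(\mathcal A)\ge1/2$, then $\mathbb P(\operatorname{dist}(X,\mathcal A)>t)\le e^{-t^2/2}$.

\item[(G3)] The operator $u\mapsto\E[u(X_r)|X=\cdot\,]$ multiplies Hermite polynomials of degree $k$ by $r^k$. Hypercontractivity gives $\mathbb P(X\in\mathcal A,X_r\in\mathcal A)\le\gamma(\mathcal A)^{2/(1+r)}$. For locally Lipschitz $u,v$ with square-integrable gradients,
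\[
\Cov(u(X),v(X))=\int_0^1\E\ip{\nabla u(X)}{\nabla v(X_t)}\,dt .
\]

\item[(G4)] Let $(g,g^*)$ be a centred Gaussian pair with fixed marginal laws and a cross-covariance $\mathcal C(r)$ of class $C^1$. For smooth $u,v$ whose derivatives have polynomial growth,
\[
\frac d{dr}\E\,u(g)v(g^*)=\E\big[\nabla u(g)^T\mathcal C'(r)\nabla v(g^*)\big]
\]
\citep{price}. If all coordinates have positive variance, the formula extends to polynomials in activations satisfying (A1). To see this, mollify the activation and pass to the limit in the integrated formula by dominated convergence. The right side is continuous in $r$, because $\psi_l'$ is bounded and almost everywhere continuous.

\item[(G5)] Let $x_1,\dots,x_d\in\R^N$ be i.i.d., with $N\le2d$ and $\|u^Tx_1\|_p\le M\sqrt p\,|u|$ for all $u$ and all $p\ge2$. Then
\[
\E\Big\|\frac1d\sum_jx_jx_j^T-\E x_1x_1^T\Big\|\le CM^2\sqrt{N/d}.
\]
An $N\times d$ standard Gaussian matrix has expected operator norm at most $\sqrt N+\sqrt d$ \citep[Theorems 5.32 and 5.39, Remark 5.40]{versh}. The average of $d$ i.i.d.\ $N\times N$ matrices of operator norm at most $M$ deviates from its mean by at most $CM\sqrt{\log(2N)/d}$ in expected operator norm \citep{tropp}.
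\end{itemize}

\end{document}
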